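# One over Root Two: Sharp Last-Iterate Exponents of Extra Gradient and Optimistic Gradient in Perturbed Semialgebraic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen & Yu (2025) proved that the extra gradient (EG) and optimistic gradient (OG) algorithms keep a last-iterate rate of $O(1/\sqrt T)$ in games that converge fast enough to a monotone game. They suggested that the rate can be improved for bilinear games. We determine how far it can be improved, in the tangent residual, when the limit is a fixed smooth monotone semialgebraic game on a compact convex set. If the gradient perturbations are at most $\epsilon$ in the second half of the run, both algorithms, with standard constant step sizes, have residual $O((\epsilon+1/T)^{1/\sqrt2})$. Every exponent above $1/\sqrt2$ fails in some bilinear zero-sum game on a semialgebraic set, even under summable perturbations. We also find the optimal exponent for perturbations of size $O(t^{-p})$, for every $0<p<3/2$. On general compact convex sets, even bilinear games admit no exponent above $1/2$.

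## 1 Introduction

This paper concerns learning in convergent perturbed games. The gradient operator at time $t$ is $F_t=F_\infty+G_t$, where $F_\infty$ is monotone and $\epsilon_t=\sup\|G_t\|$ tends to zero. Feng et al. (2023) studied this model for unconstrained bilinear games, and Chen & Yu (2025) extended it to constrained multi-player games.

For a compact action set and $\sum_t\epsilon_t<\infty$, Chen & Yu bound the tangent residual of the last iterate of EG and OG by

$$O\Big(T^{-1/2}+\big(\textstyle\sum_{t\ge T/2}\epsilon_t\big)^{1/2}\Big).$$

Their experiments, two of which use a bilinear game on a ball, led them to suggest that bilinear games allow a better rate. The usual $\Omega(1/\sqrt T)$ lower bound (Golowich et al. (2020)) does not exclude this, since its game depends on $T$, whereas a convergent perturbed game has one fixed limit. This leaves the following question.

> *For a fixed limit game, such as a bilinear game with polynomial constraints, what is the best last-iterate exponent that EG and OG can guarantee under perturbations?*

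**Our contribution.** We answer the question for smooth monotone semialgebraic games on compact convex sets. This class includes polynomial monotone games on polytopes, balls and compact spectrahedra.

- The residual is $O\big((1/T+\max_{T/2\le t<T}\epsilon_t)^{1/\sqrt2}\big)$. The perturbations need not be summable or regular (Theorem 1).
- The exponent $1/\sqrt2$ is optimal, already for bilinear zero-sum games with summable perturbations (Theorem 2).
- For $\epsilon_t=O(t^{-p})$ with $0<p<3/2$, the optimal exponent of $1/T$ is

$$\alpha(p)=\inf\Big\{1,\ \frac{2p+1}{4},\ \frac{9p+1}{14},\ \frac{33p+1}{48},\ \dots\Big\},$$

  which is defined in Eq. (2) and equals $p/\sqrt2$ for $p\le1$ (Theorems 1 and 2).
- Bilinearity alone does not give an exponent above $1/2$ (Proposition 1).

The constants in the upper bounds depend on the game. Optimality is over the whole class: the game in a lower bound, including its dimension, depends on the step size and on how closely the exponent is approached, but not on $T$.

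**Organization.** Section 2 fixes the setting. Sections 3 and 4 give the upper and lower bounds. Section 5 discusses examples, and Section 6 concludes. All proofs are in the appendices.

### 1.1 Related work

**Time-varying games and inexact iterations.** The closest works are Chen & Yu (2025) and Feng et al. (2023). The latter bound the error in unconstrained bilinear games by a geometric term plus the tail sum of the perturbations, and ask about tighter rates and about constraints. Liang et al. (2016) and Bravo et al. (2019) give residual bounds for inexact nonexpansive iterations, with exponents up to $1/2$ for general operators. Le et al. (2026) study proximal methods with nonsummable errors.

**Convergence rates of EG, OG and related algorithms.** The algorithms are due to Korpelevich (1976) and Popov (1980). For their time-invariant rates see Gorbunov et al. (2022) and Cai et al. (2022). Without perturbations, OG converges linearly in bilinear games on polytopes but can be polynomially slow on curved sets (Wei et al. (2021); Su et al. (2026)). Borwein et al. (2017) and Bolte et al. (2024) use semialgebraicity to obtain exponents that depend on the instance. Our exponents are the same for every game in the class, and we know of no earlier sharp result of this kind for perturbed games.

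**Borrowed tools.** The view of EG as an inexact proximal method is from Monteiro & Svaiter (2010). Lemma 1 adapts the residual inequality of Cai et al. (2022). Our lift of a monotone set to a convex set follows the representations of Krauss (1985) and Fitzpatrick (1988). Slow rotations are the hard instances of Golowich et al. (2020).

## 2 Notations and preliminaries

We write $\Pi$ for the projection onto the action set $\mathcal Z\subset\mathbb R^n$ and $N(z)$ for its normal cone. The letters $c,C$ denote positive constants that may change from line to line. They never depend on the time, the initial point or the particular run.

**Games.** A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. The maps $G_t:\mathcal Z\to\mathbb R^n$ are arbitrary, with $\epsilon_t=\sup_{\mathcal Z}\|G_t\|<\infty$.

**Assumption 1.** $\mathcal Z$ is compact, convex and semialgebraic. $F_\infty$ is monotone and $L$-Lipschitz and has a semialgebraic graph.

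**Learning algorithms.** The EG and OG algorithms of Chen & Yu both have the form

$$y_{t+1}=\Pi[z_t-\eta F_t(x_t)],\qquad z_{t+1}=\Pi[z_t-\eta F_t(y_{t+1})], \tag{1}$$

with $y_0,z_0\in\mathcal Z$. The played action is $x_t=z_t$ for EG and $x_t=y_t$ for OG. We use the same step sizes as they do.

**Assumption 2.** $0<\eta L<1$ for EG, and $0<\eta L<1/\sqrt6$ for OG.

**Tangent residual.** The error is $r^{tan}(z)=\operatorname{dist}(0,F_\infty(z)+N(z))$. Up to constants, it bounds the gap and total gap functions (Cai et al. (2022)).

**The exponent.** Let $a_0=\beta_0=1$ and

$$a_{j+1}=\frac2{4-a_j},\quad \beta_{j+1}=\frac{\beta_j}{4-a_j},\quad \alpha_j(p)=\frac{p-(p-1)\beta_j}{2-a_j},\quad \alpha(p)=\inf_{j\ge0}\alpha_j(p). \tag{2}$$

Then $a_j$ decreases to $2-\sqrt2$ and $\beta_j\le3^{-j}$, so $\alpha_j(p)\to p/\sqrt2$.

## 3 Last-iterate convergence results of the EG and OG algorithms

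Assumptions 1 and 2 hold throughout this section. We first write both algorithms as inexact proximal iterations. Next we show that a semialgebraic game cannot rotate slowly without friction. This bounds the displacement of the iterates on every time scale, which in turn bounds the residual.

### 3.1 Approximate monotonicity of the residual

Let $\ell=\eta L$. Put $\ell'=0$ for EG and $\ell'=\ell$ for OG. For $t\ge1$ define

$$v_t=z_{t-1}-z_t-\eta F_{t-1}(y_t)+\eta F_\infty(z_t),\qquad d_t=\|y_t-z_t\|+\eta\epsilon_{t-1},\qquad V_t=\|v_t\|^2+\ell'\|y_t-z_t\|^2.$$

By Eq. (1), $v_t\in\eta F_\infty(z_t)+N(z_t)$ and

$$\|z_t-z_{t-1}+v_t\|\le d_t. \tag{3}$$

**Lemma 1.** *For $t\ge1$, we have $V_{t+1}\le V_t-cd_{t+1}^2+C\epsilon_t^2$ and $r^{tan}(x_{t+1})\le C(\sqrt{V_t}+\epsilon_t)$.*

### 3.2 Friction of slow rotations

If $\epsilon_t\le C_0$, then $\|v_t\|\le C_1$ for a constant $C_1$. Define the convex set

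$$\mathcal X=\operatorname{conv}\{(z,v,\langle v,z\rangle):z\in\mathcal Z,\ v\in\eta F_\infty(z)+N(z),\ \|v\|\le C_1\}.$$

For $X=(z,v,h)$ and $X'=(z',v',h')$ let

$$\mathcal Q(X,X')=h+h'-\langle v,z'\rangle-\langle v',z\rangle.$$

This function is affine in each argument and equals $\langle v-v',z-z'\rangle$ on the generating points. Hence $\mathcal Q\ge0$ on $\mathcal X\times\mathcal X$.

**Definition 1.** A point $(z,v,h)\in\mathcal X$ is *$b$-quiet* if $\|v\|\le b$ and $h\le b$. A point $X\in\mathcal X$ is *$b$-typical* if $\vartheta X+(1-\vartheta)X'$ is $b$-quiet for some $X'\in\mathcal X$, where $\vartheta=1/(16(n+1))$.

In the next lemma, four points witness a rotation of radius $\rho$ and speed $r$, and $Q$ measures its friction.

**Lemma 2.** *For every $K\ge1$ there is $\gamma>0$ with the following property. Let $r,\rho,Q,b>0$ with $r\le\gamma\rho$. Let $X^i=(z^i,v^i,h^i)$, $1\le i\le4$, be $b$-typical points such that, for all $i,j$,*

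$$\mathcal Q(X^i,X^j)\le Q,\quad \|z^i-z^j\|\le K\rho,\quad\|v^i\|\le Kr,\quad|\langle v^1-v^2,z^3-z^4\rangle|\ge r\rho/K.$$

*Then $Q(Q+b)>\gamma r^2\rho^2$.*

### 3.3 Displacement of the iterates

Let $1\le p<3/2$, and suppose $\epsilon_t\le C_0(t+1)^{-p}$ for $t<T$. Run the recursion (2) from $a_0'=\beta_0'=a$ to obtain $a'_j,\beta'_j,\alpha_j'$ and $\alpha'=\inf_j\alpha'_j$.

For $p=1$ take $a=2-\sqrt2$, so that $\alpha'=1/\sqrt2$. For $p>1$ take $a<1$ close to $1$. By Lemma 11, $0<p-\alpha'<1/2$ in both cases. With $e_t=t^{-p}$, put

$$\kappa(t,m)=\sup_j\,(te_t)^{-\beta_j'}(me_t)^{a_j'},\qquad R_t=t^{-\alpha'},\qquad\lambda_t=R_t/e_t,$$

$$M=\max\Big\{1,\ \max_{1\le m\le t\le T}\frac{\|z_t-z_{t-m}\|}{\kappa(t,m)}\Big\}.$$

**Lemma 3.** *$V_t\le CM^2R_t^2$ for $1\le t\le T$.*

**Lemma 4.** *$M\le C$.*

### 3.4 Last-iterate convergence

**Theorem 1** (Upper bounds). *Under Assumptions 1 and 2, EG and OG satisfy the following for every initial point and every $T\ge2$.*

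*(a) For arbitrary perturbations,*

$$r^{tan}(x_T)\le C\Big(\frac1T+\max_{T/2\le t<T}\epsilon_t\Big)^{1/\sqrt2},$$

*where $C$ depends only on $\mathcal Z$, $F_\infty$ and $\eta$.*

*(b) If $\epsilon_t\le C_0(t+1)^{-p}$ with $0<p<3/2$, then $r^{tan}(x_T)\le CT^{-\alpha(p)+\delta}$ for every $\delta>0$. Here $C$ also depends on $C_0,p,\delta$. For $p\le1$ one can take $\delta=0$.*

The proofs for this section are in Appendix B.

## 4 Last-iterate lower bounds for the EG and OG algorithms

We first show that slowly varying paths in any bounded monotone set can be played in a bilinear game. We then build a monotone set containing a cascade of rotations, each of which briefly allows a faster one to run with little friction.

### 4.1 From monotone sets to bilinear games

A set $\Gamma$ of pairs $(q,v)$ is *monotone* if $\langle v-v',q-q'\rangle\ge0$ for any two of its elements. We write $\Delta$ for the forward difference in time.

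**Definition 2.** A finite or infinite path $(q_t,v_t)$ is *$e_t$-slow* if

$$\|\Delta q_t+v_t\|,\qquad\|\Delta v_t\|,\qquad\|v_t\|^2,\qquad\langle\Delta v_t,\Delta q_t\rangle^{1/2}$$

are all $O(e_t)$.

**Lemma 5.** *Let $\Gamma$ be bounded and monotone, and let $\eta$ satisfy Assumption 2 with $L=1$. There is a bilinear zero-sum game with $L=1$ on a compact convex set, semialgebraic if $\Gamma$ is, with the following property.*

*Let $e_t=e(t+1)^{-s}$ with $0<e\le1$ and $s\ge0$. For every $e_t$-slow path in $\Gamma$, each of EG and OG has a run in which every $G_t$ is a constant vector and*

$$\epsilon_t=O(e_t),\qquad \eta\, r^{tan}(x_t)\ge\|v_t\|-O(e_t)$$

*at every non-final index. The implied constants do not depend on $e$.*

### 4.2 A cascade of rotations

Level $j$ will rotate with radius $\rho_j$ and speed $r_j$. Its frequency is $\theta_j=r_j/\rho_j$, and perturbations of size $e$ need $W_j=\rho_j/e$ steps to start it.

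**Lemma 6.** *Let $p\in[1,3/2)$ be rational and let $\delta>0$. There are integers $J\ge1$ and $N\ge2$, and positive integer powers $e=\tau^{pN}$, $r_0=\tau^{N+3}$ and $r_j,\rho_j$ of a variable $\tau\in(0,1)$, such that for $1\le j\le J$:*

- *(S1) $W_1\le\tau^{3-N}$, and $W_{j+1}=\tau^3/\theta_j$ if $j<J$;*
- *(S2) $r_j^2\rho_j=\tau^6er_{j-1}$;*
- *(S3) $r_j^2\le e\rho_j$, $e\le\tau r_j$, $\rho_j\le\tau^3$, and $\theta_jr_j^2\le e^2$ if $j<J$;*
- *(S4) $r_J\ge\tau^{N(\alpha(p)+\delta)}$.*

By (S3), $e/\rho_j\le\theta_j\le e/r_j\le\tau$. Choose an integer $B$ with $r_j/e\le\tau^{-B}$ for all $j$. Regard $\mathbb C^{B+1}$ as a real inner product space with all-ones vector $\mathbf 1$, and set

$$\Omega=\operatorname{diag}(1,1+\tau,\dots,1+\tau^B),\qquad A_j=\frac e{\rho_j}I+\mathrm i\theta_j\Omega,\qquad\nu=\frac{(1,\tau)}{\sqrt{1+\tau^2}}.$$

Let $\zeta_0=\tau$, and let $\zeta_j=\tau^2\rho_j/40$ for $j\ge1$. Let $\omega_j>1$ be the rational number for which $\zeta_j^{\omega_j}$ is a constant multiple of $\tau^2r_j$. In particular $\omega_0=N+5$.

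A *state* consists of a *label* $\tau\in(0,\tau_0]$, *rotors* $u_1,\dots,u_J\in\mathbb C^{B+1}$ and *walls* $\sigma_0,\dots,\sigma_{J-1}\in[-\frac12,\frac12]$. With $u_0=0$, the depth and force of the contact at wall $j$ are

$$\xi_j=\sigma_j+\langle\mathbf 1,u_j\rangle,\qquad\phi_j=\max\{\xi_j,0\}^{\omega_j},$$

and we put $\phi_J=0$. The state is *admissible* if, for each $j\ge1$,

$$\|u_j\|\le2\sqrt{B+1}\,\rho_j,\qquad\text{and either }u_j=0\text{ or }\xi_{j-1}\ge\zeta_{j-1}/2.$$

Thus a rotor may be nonzero only while the previous wall is pressed. Let $\Gamma$ consist of the pairs

$$q=\big((u_j)_{j\ge1},\ ((1+\sigma_j)\nu)_{j<J}\big),\qquad v=\big((A_ju_j+\phi_j\mathbf 1)_{j\ge1},\ (\phi_j\nu)_{j<J}\big)$$

given by admissible states. This set is bounded and semialgebraic.

**Lemma 7.** *$\Gamma$ is monotone if $\tau_0$ is small enough.*

The *rest state* with label $\tau$ has all $u_j=0$, $\sigma_0=\tau$, and $\sigma_j=\zeta_j-(B+1)\rho_j$ for $j\ge1$.

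**Lemma 8.** *For every small label $\tau$ there is a sequence of values of $(u_1,\dots,u_J,\sigma_1,\dots,\sigma_{J-1})$, indexed by $k\in\mathbb Z$ and called an episode, such that:*

- *it takes the rest values for $|k|\ge W_1$;*
- *it is admissible whenever $\sigma_0\in[\tau/2,\tau]$;*
- *the corresponding coordinates of $(q,v)$ are $e$-slow, uniformly in $\tau$;*
- *$\|v\|\ge r_J$ at $k=0$.*

### 4.3 Last-iterate lower bounds

**Theorem 2** (Lower bounds). *Let $\eta$ satisfy Assumption 2 with $L=1$, and let $\delta>0$. The following hold for both EG and OG.*

*(a) For each $1\le p<3/2$ there are a bilinear zero-sum game satisfying Assumption 1 with $L=1$ and constants $c,C_0>0$ with this property. For every large $T$, some initial point and some perturbations with $\epsilon_t\le C_0(t+1)^{-p}$ give*

$$r^{tan}(x_T)\ge cT^{-\alpha(p)-\delta}.$$

*(b) There are such a game and a number $p_0>1$ with this property. For each $0<p\le p_0$, a single run with $\epsilon_t=O(t^{-p})$ satisfies*

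$$r^{tan}(x_T)\ge cT^{-p(1/\sqrt2+\delta)}\quad\text{for infinitely many }T.$$

*In both parts every $G_t$ is a constant vector.*

For $p>1$, these runs satisfy Assumptions 2 and 3 of Chen & Yu. Taking $\delta$ small and $p$ just above $1$ in (b) shows that the exponent in Theorem 1(a) cannot be raised even under those assumptions. The proofs for this section are in Appendix C.

## 5 Examples of time-varying games

Examples 1 and 2 of Chen & Yu have an affine limit operator on a ball, so Theorem 1 applies to them. The table compares the exponents of $1/T$ under Assumption 1 when $\epsilon_t=O(t^{-p})$.

| $p$ | $1/2$ | $1$ | $5/4$ | $\uparrow3/2$ |
|---|---|---|---|---|
| Chen & Yu (2025) | not covered | not covered | $1/8$ | $1/4$ |
| Optimal exponent $\alpha(p)$ | $1/(2\sqrt2)$ | $1/\sqrt2$ | $7/8$ | $1$ |

In particular, $O(1/\sqrt T)$ is guaranteed throughout the class exactly when $p\ge1/\sqrt2$. The bound of Chen & Yu gives this rate for $p\ge2$.

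The next example, proved in Appendix C.6, shows that semialgebraicity cannot be dropped.

**Proposition 1.** *Let $\eta$ be as in Theorem 2 and let $\delta>0$. There are $p>1$ and a bilinear zero-sum game with $L=1$ on a compact convex set for which each algorithm has a run with $\epsilon_t=O(t^{-p})$ and $r^{tan}(x_T)\ge cT^{-1/2-\delta}$ infinitely often.*

## 6 Conclusions

The improvement suggested by Chen & Yu holds for every smooth monotone semialgebraic game on a compact convex set, and bilinear games show that the resulting exponents are optimal. Our lower bounds concern the tangent residual and allow the dimension to grow as the optimal exponent is approached. The optimal exponents in a fixed dimension, and for the duality gap alone, are not determined here.

## A Additional auxiliary lemmas

The first lemma collects the Tarski–Seidenberg theorem, semialgebraic choice and Puiseux expansion.

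**Lemma 9** (van den Dries (1998); Basu et al. (2006)).

*(i) A set defined from semialgebraic sets by a first-order formula is semialgebraic. This covers closures, convex hulls and graphs of normal cones.*

*(ii) Let $S\subset(0,1)\times\mathbb R^k$ be semialgebraic, with a nonempty fibre over every point of $(0,1)$. Then there are an integer $N\ge1$ and a curve $c(\tau)$ with $(\tau^N,c(\tau))\in S$ for all small $\tau>0$. Its coordinates are convergent Laurent series with finitely many negative powers.*

**Lemma 10.** *If the mean of $Y_1,\dots,Y_W\in\mathcal X$ is $b$-quiet, then $Y_s$ is $b$-typical for all but at most $W/8$ indices $s$.*

*Proof.* Consider the polytope of probability vectors on $\{1,\dots,W\}$ that give the same mean. Since $\mathcal X\subset\mathbb R^{2n+1}$, each vertex has at most $2n+2$ nonzero entries. An index with weight at least $\vartheta$ at some vertex gives a typical point. The remaining indices have total weight at most $(2n+2)\vartheta=1/8$ at every vertex. The same then holds for the uniform vector, which is a mixture of vertices. $\square$

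**Lemma 11.** *The function $\alpha$ is continuous, equals $p/\sqrt2$ for $p\le1$, and satisfies $\alpha(3/2)=1$. For $1\le p<3/2$ we have $0<p-\alpha(p)<1/2$, and $\alpha'\to\alpha(p)$ as $a\to1$. The function $\kappa$ of Section 3.3 satisfies:*

- *(K1) $K^{1/2}\kappa(t,m)\le\kappa(t,Km)\le K^a\kappa(t,m)$ for $K\ge1$, and $\kappa(s,m)\le C\kappa(t,m)$ for $t/2\le s\le t$;*
- *(K2) $\kappa(t,m)\ge(m/t)^a$ and $\kappa(t,t)=1$;*
- *(K3) $\kappa(t,m)^4\ge(me_t)^2\,\kappa\big(t,\kappa(t,m)/e_t\big)$;*
- *(K4) $\kappa(t,\lambda_t)=\lambda_tR_t$.*

*Proof.* The $\alpha_j$ are affine with bounded slopes and tend to $p/\sqrt2$. For $p\le1$, each is at least $p/\sqrt2$. For $p\ge1$ we have $\alpha_0=1$ and $\alpha_1=(2p+1)/4$. For $j\ge2$, the bound $\beta_j\le1/10$ gives $\alpha_j\ge(9p+1)/(10\sqrt2)$. These facts prove the claims on $\alpha$. By induction, $|a_j'-a_j|$ and $|\beta_j'-\beta_j|$ are at most $1-a$, so $\alpha'\to\alpha(p)$.

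(K1) holds because $2-\sqrt2\le a_j'\le a$ and $0\le\beta_j'\le1$. (K2) follows from the term $j=0$, together with $\beta'_j\le a_j'$ and $te_t\le1$.

Put $k_j(s)=(te_t)^{-\beta'_j}s^{a_j'}$. The recursion gives

$$y\ge k_{j+1}(s)\iff y^4\ge s^2k_j(y), \tag{4}$$

and the same equivalence with equalities. Taking $s=me_t$ and $y=\kappa(t,m)$ proves (K3). Finally,

$$k_j(t^{-x})=t^{(2-a_j')(x-\alpha_j')}\cdot t^{-2x}/e_t. \tag{5}$$

Taking $x=\alpha'$ and the supremum over $j$ proves (K4). $\square$

## B Omitted proofs for the last-iterate convergence results

### B.1 Proof of Lemma 1

Write $F=\eta F_\infty$ and

$$s=z_t-y_{t+1},\quad u=y_{t+1}-z_{t+1},\quad\varphi=v_{t+1}-s-u,\quad\psi=F(z_t)-\eta F_t(x_t).$$

Then $\|\varphi\|\le\ell\|u\|+\eta\epsilon_t$ and $\|\psi\|\le\ell'\|y_t-z_t\|+\eta\epsilon_t$. Also $s+\psi-F(z_t)\in N(y_{t+1})$. Monotonicity and the normal cones at $z_{t+1}$, $z_t$ and $y_{t+1}$ give

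$$\langle F(z_t)-v_{t+1},s+u\rangle\ge0,\qquad\langle v_t-F(z_t),s\rangle\ge0,\qquad\langle s+\psi-F(z_t),u\rangle\ge0.$$

Their sum is $\langle v_{t+1},s+u\rangle\le\langle v_t,s\rangle+\langle s+\psi,u\rangle$. Hence

$$\|v_{t+1}\|^2=2\langle v_{t+1},s+u\rangle-\|s+u\|^2+\|\varphi\|^2\le\|v_t\|^2-\|u\|^2+2\|\psi\|\|u\|+\|\varphi\|^2.$$

Substituting the bounds on $\varphi$ and $\psi$ gives

$$V_{t+1}\le V_t-(1-2\ell'-\ell^2)\|u\|^2+4\eta\epsilon_t\|u\|+\eta^2\epsilon_t^2.$$

By Assumption 2, $1-2\ell'-\ell^2>0$, so Young's inequality proves the first claim.

Consequently $v_{t+1},u,\varphi,s,\psi$ all have norm $O(\sqrt{V_t}+\epsilon_t)$. The second claim follows from $\eta r^{tan}(z_{t+1})\le\|v_{t+1}\|$ and $\eta r^{tan}(y_{t+1})\le(1+\ell)\|s\|+\|\psi\|$. $\square$

### B.2 Proof of Lemma 2

Suppose that there is a counterexample for every $\gamma\in(0,1)$. The counterexamples form a semialgebraic set. Lemma 9 gives a curve of them, parametrized by $\tau\downarrow0$, along which

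$$r=o(\rho),\qquad Q(Q+b)=o(r^2\rho^2).$$

We have $r\asymp\tau^{k_1}$, $\rho\asymp\tau^{k_2}$ and $b\asymp\tau^{k}$ for integers $k_1>k_2$ and $k$. The curves $X^i(\tau)$ are bounded, hence analytic at $0$. So $f_{ij}(\sigma,\tau)=\mathcal Q(X^i(\sigma),X^j(\tau))$ is analytic near $(0,0)$.

Between a $b$-quiet point and a $b'$-quiet point, $\mathcal Q\le C(b+b')$. Since $\mathcal Q$ is nonnegative and affine in each argument, the same holds for typical points, with an extra factor $\vartheta^{-2}$. Thus

$$0\le f_{ij}(\sigma,\tau)\le Cb(\tau)\qquad\text{for }\tau/2\le\sigma\le2\tau.$$

The Taylor series of $f_{ij}$ therefore has no terms of degree below $k$. Hence $\tau^2|\partial_\sigma^2f_{ij}|\le Cb(\tau)$ in this sector.

We now use the argument behind Glaeser's inequality. For $|x|\le1/2$,

$$0\le f_{ij}((1+x)\tau,\tau)\le Q+x\tau\,\partial_\sigma f_{ij}(\tau,\tau)+Cbx^2.$$

Taking $x=\pm\frac12\sqrt{Q/(Q+b)}$ gives $|\tau\partial_\sigma f_{ij}(\tau,\tau)|\le C\sqrt{Q(Q+b)}=o(r\rho)$. Also $f_{ij}(\tau,\tau)\le Q=o(r\rho)$.

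Write $z^{12}=z^1-z^2$, and similarly for the other differences. Then

$$f_{14}+f_{23}-f_{13}-f_{24}=\langle v^{12}(\sigma),z^{34}(\tau)\rangle+\langle z^{12}(\sigma),v^{34}(\tau)\rangle.$$

Since $v^{12}=O(\tau^{k_1})$ and $z^{12}=O(\tau^{k_2})$ are power series,

$$\tau\dot v^{12}=k_1v^{12}+o(r),\qquad\tau\dot z^{12}=k_2z^{12}+o(\rho).$$

Evaluating the identity and its $\sigma$-derivative at $\sigma=\tau$ yields

$$\langle v^{12},z^{34}\rangle+\langle z^{12},v^{34}\rangle=o(r\rho),\qquad k_1\langle v^{12},z^{34}\rangle+k_2\langle z^{12},v^{34}\rangle=o(r\rho).$$

As $k_1\ne k_2$, we get $\langle v^{12},z^{34}\rangle=o(r\rho)$, a contradiction. $\square$

### B.3 Proof of Lemma 3

For a fixed shift $m$, let $D_k=z_k-z_{k-m}$ and $\tilde d_k=d_k+d_{k-m}$. By Eq. (3),

$$\|D_k\|^2+2\langle v_k-v_{k-m},D_k\rangle+\|v_k-v_{k-m}\|^2\le(\|D_{k-1}\|+\tilde d_k)^2. \tag{6}$$

All three terms on the left are nonnegative. If $\|D_{k-1}\|\le D$ for all $k$ in an interval $I$, then summing gives

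$$\sum_{k\in I}\big(2\langle v_k-v_{k-m},D_k\rangle+\|v_k-v_{k-m}\|^2\big)\le D^2+2D\sum_{k\in I}\tilde d_k+\sum_{k\in I}\tilde d_k^2. \tag{7}$$

Let $\lambda=\lceil\lambda_t\rceil$ and $W=\lambda^2$. Since $0<p-\alpha'<1/2$, we have $\lambda\to\infty$, and $W\le t/4$ for large $t$. Put $I=(t-W,t]$ and $H=V_{t-2W}+R_t^2$. As $We_t^2\le4R_t^2$, Lemma 1 gives

$$\sum_{t-2W<k\le t}d_k^2\le CH,\qquad V_t\le V_k+CR_t^2\quad(k\in I).$$

For $m\le\lambda$, (K1) and (K4) allow $D=CM\lambda R_t$ in Eq. (7). By Cauchy–Schwarz,

$$\frac1W\sum_{k\in I}\|v_k-v_{k-m}\|^2\le C\big(M^2R_t^2+MR_t\sqrt H+H/W\big).$$

For $k\in I$, Eq. (3) also gives

$$\Big\|\frac1\lambda\sum_{m=0}^{\lambda-1}v_{k-m}\Big\|\le C\big(MR_t+\sqrt{H/\lambda}\big).$$

These two bounds and $V_k\le\|v_k\|^2+d_k^2$ control the mean of $V_k$ over $I$. For $t$ beyond a constant, we obtain

$$V_t\le C\big(M^2R_t^2+MR_t\sqrt H+H/\lambda\big)\le CM^2R_t^2+V_{t-2W}/16.$$

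Since $R_{t-2W}^2\le8R_t^2$ and $V_t$ is uniformly bounded, the claim follows by induction on $t$. $\square$

### B.4 Proof of Lemma 4

Suppose that $M\to\infty$ along a sequence of runs and horizons. Let $(t,m)$ attain the maximum, and write

$$e=e_t,\qquad\kappa=\kappa(t,m),\qquad\rho=\|z_t-z_{t-m}\|=M\kappa.$$

By (K1), for $t/2\le k\le t$ and $1\le m'\le k$,

$$\|z_k-z_{k-m'}\|\le C\rho\max\{(m'/m)^{1/2},(m'/m)^a\}. \tag{8}$$

**Step 1: the scale $m$.** Since $\rho$ is bounded, $\kappa\to0$. So $m/t\to0$ by (K2), and $t\to\infty$.

By Lemmas 1 and 3, each step in $[t/2,t]$ has length at most $CMR_t$. Thus $\kappa/m\le CR_t=C\kappa(t,\lambda_t)/\lambda_t$. Since $a<1$, (K1) forces $m\ge c\lambda_t$. Therefore $m\to\infty$, and $R_t^2\le Ce\kappa$ by (K1) and (K4).

**Step 2: a window in which the displacement persists.** Let $W^*=\min\{t,\kappa/e\}$. By (K2) and $te\le1$, we have $W^*/m\ge(t/m)^{1-a}\to\infty$.

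Put $W=\lfloor c_0W^*\rfloor$ with $c_0\le1/4$, and let $I=(t-W,t]$ and $I'=(t-2W,t]$. By Lemmas 1 and 3,

$$\sum_{k\in I'}d_k^2\le C(M^2R_t^2+We^2)\le CM^2e\kappa\le C\rho^2/W^*,$$

where $C$ does not depend on $c_0$. By Cauchy–Schwarz, the sum of $d_k$ over any $O(m)$ indices of $I'$ is $o(\rho)$. We can also fix $c_0$ so that $\sum_{I'}d_k\le\rho/4$. Eq. (6) then gives

$$\|z_s-z_{s-m}\|\ge\rho/2\qquad(s\in I). \tag{9}$$

**Step 3: quiet averages.** Let $X_k=(z_k,v_k,\langle v_k,z_k\rangle)\in\mathcal X$. By Eq. (3),

$$\langle v_k,z_k\rangle\le\tfrac12\big(\|z_{k-1}\|^2-\|z_k\|^2\big)+Cd_k.$$

Over $W$ consecutive indices of $I'$, both the net displacement and $\sum d_k$ are at most $CM\kappa(t,W^*)$. By telescoping, the mean of $X_k$ over any such block is $b$-quiet, with

$$b=CM\kappa(t,W^*)/W^*.$$

**Step 4: four points.** Fix a large integer $K$ and let $m_0=\lceil m/K\rceil$. For $s\in I$, let $X_s^1,\dots,X^4_s$ be the means of $X_k$ over

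$$(s-m,s],\qquad(s-Km,s],\qquad(s-m_0,s],\qquad(s-m-m_0,s-m].$$

Put $r=\rho/m$. By Eqs. (3) and (8), their components satisfy

$$v^1=-\frac{z_s-z_{s-m}}m+o(r),\quad\|v^2\|\le CK^{a-1}r+o(r),\quad\|z^3-z^4-(z_s-z_{s-m})\|\le CK^{-1/2}\rho,$$

with $C$ independent of $K$. By Eqs. (8) and (9), we can fix $K$ so that eventually $|\langle v^1-v^2,z^3-z^4\rangle|\ge r\rho/8$ for all $s\in I$. With constants now depending on $K$, we also have $\|v^i\|\le Cr$ and $\|z^i-z^j\|\le C\rho$.

For each $i$, the mean of $X^i_s$ over $s\in I$ is a mixture of the block means of Step 3, so it is $b$-quiet. By Lemma 10, all four points are $b$-typical for at least half of the indices $s\in I$.

Each $\mathcal Q(X_s^i,X_s^j)$ is a mixture of terms $\mathcal Q(X_{s-k},X_{s-k'})$ with $0\le k,k'<Km$, whose weights do not depend on $s$. By Eqs. (7) and (8), each such term has sum at most $C\rho^2$ over $s\in I$. Markov's inequality therefore gives an $s$ at which all four points are typical and

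$$\mathcal Q(X_s^i,X_s^j)\le Q:=C\rho^2/W^*\qquad\text{for all }i,j.$$

**Step 5: conclusion.** Since $r/\rho=1/m\to0$, Lemma 2 gives $\rho^4/m^2\le CQ(Q+b)$. The term $Q^2$ is negligible because $W^*/m\to\infty$. Substituting $Q$, $b$ and $\rho=M\kappa$, we get

$$M\le C\,\frac{m^2\,\kappa(t,W^*)}{\kappa^2\,(W^*)^2}.$$

The fraction is at most $1$, by (K2) if $W^*=t$ and by (K3) if $W^*=\kappa/e$. This contradicts $M\to\infty$. $\square$

### B.5 Proof of Theorem 1

For $1\le p<3/2$, Lemmas 1, 3 and 4 give $r^{tan}(x_T)\le CT^{-\alpha'}$. This proves (b) in that range, with $\alpha'=1/\sqrt2$ when $p=1$.

For (a), let $\bar\epsilon=\max_{T/2\le t<T}\epsilon_t$ and $T'=\lfloor\min\{T/2,1/\bar\epsilon\}\rfloor$. If $T'<2$, use $r^{tan}\le\max\|F_\infty\|$. Otherwise, regard the last $T'$ steps as a new run. Its perturbations are at most $1/T'\le1/(t+1)$, so the case $p=1$ gives $r^{tan}(x_T)\le C(T')^{-1/\sqrt2}$. Part (b) for $p<1$ follows from (a). $\square$

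## C Omitted proofs for the last-iterate lower bounds

### C.1 Proof of Lemma 5

**The game.** Lift $(q,v)\in\Gamma$ to $X=(q,\hat v,h)$, where $\hat v=v/(2\eta)$ and $h=\langle\hat v,q\rangle$. Let $\mathcal Y$ be the closed convex hull of the lifts. Both players act in $\mathcal Y$, and the first pays the second

$$f(X,X')=h-h'+\langle q,\hat v'\rangle-\langle\hat v,q'\rangle.$$

The gradient operator is $(\Phi(X'),\Phi(X))$ with $\Phi(X)=(\hat v,-q,1)$. It is monotone and $1$-Lipschitz.

We perturb $f$ by $\langle g_t,X-X'\rangle$, so that $G_t=(g_t,g_t)$. Appending a coordinate fixed at $1$ makes these payoffs exactly bilinear, without changing the iterates or the residual. If the players start at the same point, both follow Eq. (1) for $\Phi+g_t$ on $\mathcal Y$. Below, $\Pi$ is the projection onto $\mathcal Y$.

**The lifted path.** Let $X_t$ be the lift of $(q_t,v_t)$, and let $n_t=(\hat v_t,q_t,-1)$. For any lift $X'$,

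$$\langle n_t,X_t-X'\rangle=\langle v_t-v',q_t-q'\rangle/(2\eta)\ge0.$$

So $n_t$ is normal to $\mathcal Y$ at $X_t$. Slowness and the boundedness of $\Gamma$ give $\Delta\hat v_t=O(e_t)$ and $\Delta h_t=O(e_t)$. Hence

$$\eta(\Phi(X_t)+n_t)=(v_t,0,0)=X_t-X_{t+1}+O(e_t). \tag{10}$$

The point $Y^*=\Pi[X_{t+1}+\eta n_t]$ satisfies

$$\|Y^*-X_{t+1}\|^2\le\eta\langle n_t,Y^*-X_{t+1}\rangle\le\eta\langle n_t,X_t-X_{t+1}\rangle=\tfrac12\langle\Delta v_t,\Delta q_t\rangle=O(e_t^2). \tag{11}$$

**The run.** Set $Y_0=X_0$. The played point is $Z_t=X_t$ for EG and $Z_t=Y_t$ for OG. Let $Y_{t+1}$ be the fixed point of the contraction

$$Y\mapsto\Pi[X_{t+1}+\eta n_{t+1}+\eta\Phi(Y)-\eta\Phi(Z_t)],$$

and define $g_t$ by $\eta g_t=X_t-X_{t+1}-\eta n_{t+1}-\eta\Phi(Y_{t+1})$. Substitution gives

$$\Pi[X_t-\eta\Phi(Z_t)-\eta g_t]=Y_{t+1},\qquad\Pi[X_t-\eta\Phi(Y_{t+1})-\eta g_t]=X_{t+1}.$$

This is exactly Eq. (1).

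By Eq. (10), $\eta n_{t+1}+\eta\Phi(X_{t+1})-\eta\Phi(X_t)=\eta n_t+O(e_t)$. Together with Eq. (11), this yields

$$(1-\eta)\|Y_{t+1}-X_{t+1}\|\le\eta\|Z_t-X_t\|+O(e_t).$$

For EG the first term on the right is zero. For OG we have $\eta/(1-\eta)<1$, while $e_t$ decays at most polynomially. In both cases $\|Y_t-X_t\|=O(e_t)$, and then $g_t=O(e_t)$ by Eq. (10).

**The residual.** For any normal vector $n'$ at $Z_t$ we have $Z_t=\Pi[Z_t+\eta n']$. Nonexpansiveness of $\Pi$ gives

$$\eta\, r^{tan}(x_t)\ge\|Z_t-\Pi[Z_t-\eta\Phi(Z_t)]\|.$$

By Eqs. (10) and (11), the right side is $\|X_t-X_{t+1}\|+O(e_t)=\|v_t\|+O(e_t)$. $\square$

### C.2 Proof of Lemma 6

Let $J\ge1$ be the least index with $\alpha_J(p)<\alpha(p)+\delta$. Since $\alpha_1<\alpha_0$, it exists and satisfies $\alpha_J\le\alpha_{J-1}$.

For a variable $T>1$, put $e=T^{-p}$ and $k_j(s)=(Te)^{-\beta_j}s^{a_j}$. Eqs. (4) and (5) hold for these unprimed quantities as well. Start from $s_J=T^{-\alpha_J}$, and for $j=J,\dots,0$ set

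$$\bar\rho_j=s_{j-1}=k_j(s_j),\qquad\bar r_j=e\bar\rho_j/s_j.$$

All of these are rational powers of $T$. Eq. (4) gives $s_{j-1}^4=s_j^2s_{j-2}$ for $j\ge1$, and Eq. (5) gives $\bar\rho_J=s_J^2/e$. Therefore

$$\bar r_0=\frac1T,\quad\bar\rho_{j+1}=\frac{e\bar\rho_j}{\bar r_j},\quad\bar r_{j+1}^2\bar\rho_{j+1}=e\bar r_j,\quad\bar r_J^2=e\bar\rho_J,\quad\bar r_J=T^{-\alpha_J}. \tag{12}$$

We claim that $k_{j-1}(s_j)\le s_{j-1}$ for $1\le j\le J$. For $j=J$, this follows from Eq. (5) and $\alpha_J\le\alpha_{J-1}$. If it holds for some $j\ge2$, then Eq. (4) gives

$$s_j^2k_{j-2}(s_{j-1})\le s_{j-1}^4=s_j^2s_{j-2},$$

which is the claim for $j-1$. For $j=1$ the claim reads $s_1\le Tes_0$. Since $s_0^3=s_1^2/(Te)$, we obtain $s_0\le Te$, that is, $\bar\rho_0\le1$.

By Eq. (12), $\bar r_{j+1}=\bar r_j/\sqrt{\bar\rho_j}$. Induction shows that $\bar r_j\ge e$ is nondecreasing and $\bar\rho_j\le1$ is nonincreasing. Hence $\bar r_j^2\le e\bar\rho_j$ for all $j$. For $j<J$ we also get

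$$\bar r_j^3/\bar\rho_j=e\bar r_j^2/\bar\rho_{j+1}\le e^2.$$

Moreover, $\bar r_1/e$ is a positive power of $T$. Otherwise $\bar r_0=e$ and $\bar\rho_0=1$, so both sequences are constant, contradicting $\bar r_J^2=e\bar\rho_J$.

Substitute $T=\tau^{-N}$, where $N$ is a large multiple of all the denominators, and set $r_j=\tau^3\bar r_j$ and $\rho_j=\tau^3\bar\rho_j$. Then (S1)–(S4) follow from Eq. (12) and the inequalities above. $\square$

### C.3 Proof of Lemma 7

Take two admissible states with labels $\tau\ge\tau'$. Expanding gives

$$\langle v-v',q-q'\rangle=\sum_{j=1}^J\langle A_ju_j-A_j'u_j',u_j-u_j'\rangle+\sum_{j=0}^{J-1}E_j,$$

$$E_j=(\phi_j-\phi_j')(\xi_j-\xi_j')+(1-\langle\nu,\nu'\rangle)\big(\phi_j(1+\sigma_j')+\phi_j'(1+\sigma_j)\big).$$

The force $\phi_j$ is a nondecreasing function of $\xi_j$ that does not depend on the label. Hence $E_j\ge c\phi_j(\tau-\tau')^2$.

If $u_j=0$ or $u_j'=0$, the $j$th rotor term is nonnegative. Otherwise, admissibility gives

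$$E_{j-1}\ge c\tau^2r_{j-1}(\tau-\tau')^2.$$

The entries of $A_j$ are combinations of monomials in $\tau$, each at most $\theta_j$. So $\|A_j-A_j'\|\le C\theta_j(\tau-\tau')/\tau$. Also $\|u_j'\|\le C\rho_j$. The rotor term therefore satisfies

$$\frac e{\rho_j}\|u_j-u_j'\|^2+\langle(A_j-A_j')u_j',u_j-u_j'\rangle\ge-\frac{\rho_j}{4e}\|A_j-A_j'\|^2\|u_j'\|^2\ge-C\frac{r_j^2\rho_j}{e\tau^2}(\tau-\tau')^2. \tag{13}$$

By (S2), the right side equals $-C\tau^4r_{j-1}(\tau-\tau')^2$. For small $\tau_0$, it is outweighed by $E_{j-1}$. $\square$

### C.4 Proof of Lemma 8

**The phases align only once.** Let $S(s)=\cos s+\sum_{i=1}^B\cos((1+\tau^i)s)$. We claim that

$$S(s)\le B+1-\tau^2/20\qquad\text{for }\tau\le|s|\le\tau^{-B}. \tag{14}$$

Suppose not. Since $1-\cos x\ge x^2/5$ on $[-\pi,\pi]$, every phase is at distance less than $\tau/2$ from $2\pi\mathbb Z$. So each $\tau^is$, $0\le i\le B$, is at distance less than $\tau$ from $2\pi\mathbb Z$. Thus $|\tau^is|\le1$ implies $|\tau^is|<\tau$. Descending from $i=B$ to $i=0$ gives $|s|<\tau$, a contradiction.

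**The episode.** We define each level $j\ge1$ separately and drop its index, so that subscripts now denote time. Let $U=\exp(-\mathrm i\theta\Omega)$ and $\chi_k=\max\{1-|k|/W,0\}$. Define

$$u_k=\chi_k\Big(\rho U^k\mathbf 1-\sum_{l<k}\phi_lU^{k-1-l}\mathbf 1\Big),\qquad\sigma_k=\zeta-(B+1)\rho-\chi_k\sum_{l<k}\phi_l.$$

Here $\phi_l$ is the contact force at time $l$. It vanishes for $l\le-W$, so the recursion is well defined. At level $J$ there is no wall and $\phi_l=0$. For $|k|\ge W$ the level takes its rest values. By (S1) and (S3), $W_{j+1}\le W_j$, so all levels are at rest for $|k|\ge W_1$.

**Contact.** At a level $j<J$,

$$\xi_k=\zeta-\rho\big(B+1-\chi_kS(\theta k)\big)+O\Big(\sum_{l<k}\phi_l\Big).$$

We show by induction that $\xi_k\le2\zeta$, and that $\phi_k=0$ when $|k|\ge\tau/\theta$. If this holds before time $k$, then

$$\sum_{l<k}\phi_l\le(2\tau/\theta+1)(2\zeta)^\omega=O(\tau^3\rho)=o(\zeta),$$

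so $\xi_k\le2\zeta$. For $\tau/\theta\le|k|<W$, Eq. (14) applies because $\theta W=r/e\le\tau^{-B}$. It gives $\xi_k\le\zeta-2\zeta+o(\zeta)<0$. For $|k|\ge W$ we also have $\xi_k<0$. This completes the induction.

For $|k|\le\tau^3/\theta$ we have $S(\theta k)=B+1-O(\tau^6)$ and $1-\chi_k\le\tau^3e/r\le\tau^4$. Hence $\xi_k\ge\zeta/2$. By (S1), this range contains every time at which the next rotor is nonzero. Also $\|u_k\|\le2\sqrt{B+1}\,\rho$. So the episode is admissible.

**Slowness.** We have $|\Delta\chi_k|\le e/\rho$ and $\theta^2\rho=r^2/\rho\le e$. Since $\phi_k\ne0$ only for $|k|<\tau/\theta$, also $(1-\chi_{k+1})\phi_k=O(e)$. Therefore

$$\Delta u_k=-Au_k-\phi_k\mathbf 1+O(e),\qquad\Delta\sigma_k=-\phi_k+O(e).$$

This is the first condition of Definition 2. It also shows that $\Delta u_k$ and $\Delta\xi_k$ are $O(r)$.

On $\xi\le2\zeta$, the force has Lipschitz constant $O(\zeta^{\omega-1})=O(\theta)$. Also $\|A\|=O(\theta)$. So this level contributes $O(\theta r)=O(e)$ to $\|\Delta v\|$ and $O(r^2)=O(e)$ to $\|v\|^2$. Its contribution to $\langle\Delta v,\Delta q\rangle$ is

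$$\frac e\rho\|\Delta u_k\|^2+\Delta\phi_k\Delta\xi_k=O(er^2/\rho)+O(\theta r^2),$$

where the second term is absent at level $J$. By (S3), this is $O(e^2)$.

Finally, at $k=0$ the last rotor equals $\rho_J\mathbf 1$, so $\|v\|\ge\theta_J\rho_J=r_J$. $\square$

### C.5 Proof of Theorem 2

**(a)** Since $\alpha$ is continuous, we may replace $p$ by a slightly larger rational number and decrease $\delta$. Take $\Gamma$ from Lemmas 6 and 7, and the game from Lemma 5.

Given a large $T$, fix the label $\tau=T^{-1/N}$, so that $e=T^{-p}$. For $0\le t\le T+1$, follow the episode with $k=t-T$. Let the first wall move by

$$\sigma_0(0)=\tau,\qquad\sigma_0(t+1)=\sigma_0(t)-\sigma_0(t)^{N+5}.$$

Each step is at most $\tau^5/T$, so $\sigma_0$ stays in $[\tau/2,\tau]$. This coordinate contributes $0$, $O(T^{-2})$, $O(T^{-2})$ and $O(T^{-3/2})$ to the four quantities of Definition 2. Since $p<3/2$, the path is $e$-slow.

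Lemma 5 gives $\epsilon_t=O(T^{-p})$ for $t\le T$, and we set $G_t=0$ afterwards. By (S3) and (S4),

$$\eta\, r^{tan}(x_T)\ge r_J-O(e)\ge cT^{-\alpha(p)-\delta}.$$

**(b)** Use the set $\Gamma$ built for $p=1$, in which $e=\tau^N$, and let $p_0=N/(N-1)$. Given $0<p\le p_0$, set $\tau_i=2^{-ip/N}$ and $E_i=\tau_i^N=2^{-ip}$. Then $\tau_i2^{-i}\le E_i$. Keep $\sigma_0$ equal to the label throughout, so that its force is $\tau^{N+5}$.

For large $i$, define the path on $[2^i,2^{i+1}]$ in two halves.

In the first half, pass through rest states while moving the label linearly from $\tau_{i-1}$ to $\tau_i$. Each step changes the label by $O(E_i)$. At a rest state, $(q,v)$ is a Lipschitz function of the label and $\|v\|=O(E_i)$. So this half is $E_i$-slow.

In the second half, run the episode with label $\tau_i$, centred at $T_i=\frac74\,2^i$. It fits because $W_1\le\tau_i^3/E_i\le\tau_i^22^i$. It is $E_i$-slow by Lemma 8.

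Before the first such interval, stay at the initial rest state. The whole path is $(t+1)^{-p}$-slow. Lemma 5, (S3) and (S4) give one run with $\epsilon_t=O(t^{-p})$ and

$$r^{tan}(x_{T_i})\ge cE_i^{1/\sqrt2+\delta}\ge cT_i^{-p(1/\sqrt2+\delta)}$$

for all large $i$. $\square$

### C.6 Proof of Proposition 1

Repeat the construction for Theorem 2(b) with $J=1$, a large odd $N$, $p=N/(N-1)$ and

$$e=\tau^N,\qquad r_0=\tau^{N+3},\qquad\rho_1=\tau^3,\qquad r_1=\tau^{(N+3)/2}.$$

Conditions (S1) and (S3) hold. Condition (S2) fails, but it was used only after Eq. (13), for two states with nonzero rotors and different labels.

Allow $u_1\ne0$ only at labels in a subsequence of $(\tau_i)$. For two such labels $\tau>\tau'$ we have $\|u_1'\|\le C(\tau')^3$. If each selected label is small enough in terms of the previous one, the middle expression of Eq. (13) is outweighed by $E_0$. The resulting set $\Gamma$ is then bounded and monotone.

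Run episodes only at the selected labels, and otherwise stay in rest states. Lemma 5 gives $r^{tan}(x_T)\ge cT^{-(N+3)/(2(N-1))}$ infinitely often. Taking $N$ large completes the proof. $\square$
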